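# The cost of law-making power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long it takes to find a pure equilibrium that is best for a designated player, the dictator, in a turn-based mean-payoff game with $k$ players, $n$ vertices and $m$ edges. Gupta and Schewe showed that the problem is NP-complete, and that it is polynomial for fixed $k$ once the underlying two-player zero-sum games are solved. We determine the degree of this polynomial in $m$ for every $k\ge2$, under the Strong Exponential Time Hypothesis (SETH). Given the zero-sum solutions, and for polynomially bounded integer rewards, an optimal political equilibrium can be found in time $n^{k-1}m^{1+o(1)}$ and an optimal Nash equilibrium in time $n^km^{1+o(1)}$. SETH excludes time $O(m^{k-\varepsilon})$ and $O(m^{k+1-\varepsilon})$, respectively. Exempting the dictator from the equilibrium condition thus lowers the exponent by exactly one. For integer rewards of constant size, we reduce the exponent of $n$ by a third. For $k\ge3$, the resulting exponent in $m$ is within $2/3$ of optimal under SETH.

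## 1 Introduction

A game usually has many equilibria, and a player who may select one will select the one that suits her best. Gupta and Schewe [10] call her the *dictator*. They observe that she only needs to keep the *other* players from deviating, and call the resulting profiles *political equilibria*. For mean-payoff games, their main theorem says that optimising over political or Nash equilibria is NP-complete, but reduces in polynomial time to two-player zero-sum games when the number $k$ of players is fixed. Their reduction tries up to $(n+1)^k$ vectors of payoff thresholds and solves up to $n$ linear programs for each.

*How much of this search does a dictator really have to carry out?*

A small example shows where the search comes from. Suppose that a player keeps passing through vertices with levels $a\in\{1,\dots,N\}$. A vertex of level $a$ pays her $a$, and also offers her an exit that is worth $a$ forever. Her payoff is an average of the levels she sees, but she stays only if it is at least their maximum. In an equilibrium where she stays, she therefore sees the same level almost all the time. Each player who must be kept from deviating can store a number in this way, which suggests a factor $N$ per player.

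We show that these factors are unavoidable under SETH. So is one further factor: the cost of inspecting the game cannot be shared between the threshold vectors.

**Results.** Table 1 collects our bounds. The first two rows match up to an arbitrarily small constant in the exponent of $m$, for every $k\ge 2$.

| rewards | | political equilibria | Nash equilibria |
|---|---|---|---|
| integers of polynomial size | algorithm | $n^{k-1}m^{1+o(1)}$ | $n^{k}m^{1+o(1)}$ |
| | excluded by SETH | $O(m^{k-\varepsilon})$ | $O(m^{k+1-\varepsilon})$ |
| $0$ and $1$ | algorithm | $n^{2(k-1)/3}m^{1+o(1)}$ | $n^{2k/3}m^{1+o(1)}$ |
| | excluded by SETH | $O(m^{(2k-1)/3-\varepsilon})$, for $k\ge3$ | $O(m^{(2k+1)/3-\varepsilon})$ |

**Table 1.** Time to optimise the dictator's payoff for fixed $k\ge2$, when the solutions of the zero-sum games are supplied. In the second row, the degree of the polynomial that bounds the rewards depends on $k$ and $\varepsilon$.

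The main contribution is the second row. Its proof encodes all the stored numbers in a single exchange rate between the payoffs of two players. Very small subgraphs can read the digits of this rate, so the game has room for almost linearly many independent tests of the stored numbers.

The upper bounds keep the enumeration from [10]. We reduce the work per threshold vector to almost linear time, and we show that small rewards leave only $O(n^{2/3})$ thresholds per player. For sufficiently many players, the bounds also cover the cost of solving the zero-sum games.

**Related Work.** The closest results are those of [10], later published with the term *leader equilibria* [11], and the NP-completeness of pure Nash equilibria with payoff constraints, due to Ummels and Wojtczak [19]. The same classification holds for incentive equilibria [12]. Brice [2] gives a recent account of the area. We are not aware of earlier lower bounds on the exponent for fixed $k$. The characterisation of equilibrium plays, and the use of exits to enforce payoffs, come from [10, 19].

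Splitting the variables of a formula into blocks is the standard route to SETH lower bounds [17]. The recursion in Section 3.2 adapts the parametric shortest path construction of Carstensen [3] and Mulmuley and Shah [16]; see also Gajjar and Radhakrishnan [8]. We prove the version we need, in which the weights of the optimal path are quadratic in the digits of the parameter. Reading information at both ends of a gadget, as in our announcement phase, is inspired by lower bounds for partially dynamic shortest paths [18].

Our algorithm combines the equivalence of separation and optimisation [9] with almost linear minimum-cost flow [1]. Weighted sums of mean-payoff objectives were used for a related purpose by Chatterjee and Velner [4]. Our count of values is in the style of Jarník's count of lattice points on convex curves [15].

## 2 Preliminaries

We write $[N]=\{0,\dots,N-1\}$. A *multi-player mean-payoff game* (MMPG) has a set $P$ of $k$ players, including the dictator $d$. It is played on a directed graph $(V,E)$ with $n$ vertices, $m$ edges, an initial vertex $v_0$ and no dead ends. Player $p$ chooses the successor at the vertices in $V_p$, and these sets partition $V$. Every edge $e$ pays every player $p$ an integer reward $r_p(e)\in[-W,W]$, where $W\ge1$. A play $\pi=v_0v_1\dots$ has the payoffs
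$$r_p(\pi)=\liminf_{i\to\infty}\frac1i\sum_{j<i}r_p\big((v_j,v_{j+1})\big).$$

Strategies are pure and may use unbounded memory. A profile is a *Nash equilibrium* if no player gains by changing only her own strategy. It is a *political equilibrium* if this holds for all players except possibly $d$. An equilibrium is *optimal* if it maximises $r_d$ among the equilibria of its kind. Optimal equilibria of both kinds exist [10]. The *threshold problem* asks whether some equilibrium has $r_d\ge\theta$, for a given rational $\theta$.

We treat both kinds together. The set $C$ of *constrained* players consists of the players who own a vertex, without $d$ in the political case. We put $c=|C|$. Thus $c\le k-1$ for political equilibria and $c\le k$ for Nash equilibria.

In the *zero-sum game of $p$*, all other players jointly minimise $r_p$. Every vertex $v$ has a value $\mathsf{val}_p(v)$ in this game, and both sides have positional strategies that are optimal from all vertices [7, 20]. By the *zero-sum solutions* we mean these values and strategies. The following characterisation is from [10, 19].

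**Lemma 1.** *A play $\pi$ is the outcome of an equilibrium if, and only if, $r_p(\pi)\ge\mathsf{val}_p(v)$ for all $p\in C$ and all $v\in V_p$ on $\pi$.*

*Proof.* If the inequality fails at $v$, then $p$ gains by switching to her optimal strategy there. Conversely, let everybody follow $\pi$. If $p\in C$ is the first to leave it, moving from $v$ to $v'$, the others switch to their optimal strategy against her. She then receives at most $\mathsf{val}_p(v')\le\mathsf{val}_p(v)\le r_p(\pi)$. □

We use SETH [13, 14] through the following consequence. There is no $\delta>0$ such that satisfiability of CNF formulas $\varphi$ with $n_\varphi$ variables and $J$ clauses can be decided in time $2^{(1-\delta)n_\varphi}(n_\varphi J)^{O(1)}$.

## 3 The cost of optimal strategy profiles

In this section we show that, for a fixed number of players,

1. SETH excludes every exponent below $c+1$ (Theorem 1),
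2. for rewards $0$ and $1$ and $c\ge2$, it excludes every exponent below $(2c+1)/3$ (Theorem 2), and
3. given the zero-sum solutions, almost linear time per threshold vector suffices, and small rewards leave fewer such vectors (Theorem 3).

In the lower bounds, the players are $d,1,\dots,k-1$ with $k\ge2$, and each of them owns a vertex. Hence $c=k-1$ in the political case and $c=k$ in the Nash case.

### 3.1 From demands to equilibria

We first remove the strategic aspects from the reductions. A *demand graph* with floor $\rho\in\mathbb Z$ is a directed multigraph with an initial vertex $v_0$ and integer rewards $r_p(e)\ge\rho$. Dead ends are allowed. A vertex may carry one *demand* $(p,\tau)$, with $p\in C$ and $\tau>\rho$. The vertex $v_0$ must carry a demand of player 1. An infinite path $\pi$ from $v_0$ is *admissible* if $r_p(\pi)\ge\tau$ for every demand $(p,\tau)$ on it.

We turn a demand graph into an MMPG as follows.

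- We add a sink $\bot$ whose loop pays $\rho$ to everybody. For each distinct demand $(p,\tau)$, we add a sink cycle with mean $\tau$ for $p$ and $\rho$ for all others. If $\tau$ is an integer, this is a loop. The only other case we need is $\rho=0$ and $\tau=a/b<1$, where we use a cycle of $b$ edges, $a$ of which pay 1 to $p$. The dictator owns all sink vertices.
- A vertex with demand $(p,\tau)$ belongs to $p$ and gets an *exit* edge to the corresponding sink. All other vertices of the demand graph belong to $d$ and get an exit to $\bot$.
- Each edge $e$ becomes a path of three edges, each with the rewards of $e$. Its two inner vertices are *guards*. The first belongs to $d$, the second belongs to player 1, and both get an exit to $\bot$.

All exit edges pay $\rho$ to everybody.

**Lemma 2.** *Let $\theta>\rho$. This MMPG has an equilibrium with $r_d\ge\theta$ if, and only if, the demand graph has an admissible path with $r_d\ge\theta$. Its zero-sum solutions can be written down in linear time.*

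*Proof.* Fix a player $p$ and consider the vertices outside the sinks. At a vertex that $p$ does not own, her opponents can exit and leave her with $\rho$, the least possible payoff. Every subdivided edge has a guard that $p$ does not own. Hence $\mathsf{val}_p(v)=\tau$ if $v$ carries a demand $(p,\tau)$, or if $p=1$ and $v$ is the second guard in front of such a vertex. In all other cases $\mathsf{val}_p(v)=\rho$. It is optimal for the opponents to exit everywhere, and for $p$ to exit everywhere except at guards.

For a play that never exits, the condition of Lemma 1 is therefore exactly admissibility, and the subdivision does not change payoffs. A play that exits pays $\rho$ to $d$ or to player 1. In the first case it misses $\theta$, and in the second it violates the condition of Lemma 1 at $v_0$. □

In our demand graphs, every infinite path from $v_0$ is a sequence of *rounds* from $v_0$ to $v_0$, all of the same length. Let $\bar r_p(\omega)$ be the mean reward of $p$ in a round $\omega$. As the limit inferior is superadditive, all coefficients $\mu_p\ge0$ satisfy
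$$\sum_p\mu_p\bar r_p(\omega)\le M\text{ for all rounds }\omega\text{ of }\pi\quad\Longrightarrow\quad\sum_p\mu_pr_p(\pi)\le M.\tag{1}$$

### 3.2 Reading the digits of an exchange rate

Fix $L\ge1$ and let $B\ge2$. For $y=(y_1,\dots,y_L)\in[B]^L$, put
$$Y_j=\sum_{i\le j}y_iB^{L-i}\qquad\text{and}\qquad\lambda(y)=2Y_L+1<2B^L.$$

A *reader* is a sequence of $T$ steps that act on a counter. Step $s$ has a position $j_s\in\{1,\dots,L\}$, a sign $\eta_s\in\{-1,1\}$, and two weights $\alpha_s(x)$ and $\beta_s(b,x)$. The weights are integer polynomials of total degree at most two. The *run* on a word $z\in[B]^T$ from a counter value $b_0$ has the counter values $b_s=b_{s-1}+\eta_sz_s$ and the weights
$$\alpha(z)=\sum_s\alpha_s(z_s),\qquad\beta(z)=\sum_s\beta_s(b_{s-1},z_s).$$
With respect to $y$, the *score* of the run is $\lambda(y)\alpha(z)+\beta(z)$. The run is *honest* if $z_s=y_{j_s}$ for all $s$.

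**Lemma 3.** *For fixed $L$ and every $B\ge2$, there is a reader with $T=3^L-1$ steps, in which every position occurs, with the following property. For every $y\in[B]^L$, the honest run from $0$ scores at least 1 more than every other run from $0$. The coefficients of the reader are bounded by $B^{O(1)}$ and can be computed in time polynomial in $\log B$.*

*Proof.* We build readers $R_0,\dots,R_L$, where $R_j$ has $3^j-1$ steps. Their steps carry an auxiliary third weight $\gamma_s(b,x)$, which is summed along a run like $\beta_s$. Put $\Gamma=L3^LB^{L+1}$ and $K=12\Gamma+1$.

The reader $R_0$ is empty. The reader $R_j$ consists of

> a copy of $R_{j-1}$, an *up step*, a second copy, a *down step*, and a third copy.

In the three copies, we replace $(\alpha_s,\beta_s)$ by $(K\alpha_s,\,K\beta_s+\kappa\gamma_s)$, with $\kappa=2,-4,2$, respectively. The up and down steps have position $j$, signs $+1$ and $-1$, and the weights
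$$\alpha_s(x)=x,\qquad\beta_s(b,x)=-B^{L-j}x(x+1).$$
The new auxiliary weight is the old one on the first copy, $B^{L-j}bx$ on the up step, and $0$ elsewhere. This construction does not depend on $y$, and the claims about positions and coefficients are immediate.

Fix $y$ and write $\lambda=\lambda(y)$. We show by induction that there is an integer $F_j$ such that, for every start value $b$ with $|b|\le(3^L-3^j)B$,

(a) the honest run of $R_j$ ends with counter $b$, has score $F_j$, and has $\gamma=bY_j$, and

(b) every other run of $R_j$ has score at most $F_j-1$.

For $j=L$, this is the lemma. For $j=0$, it holds with $F_0=0$.

Let $j\ge1$ and consider any run of $R_j$ from such a value $b$. Each copy is entered after at most $2\cdot3^{j-1}$ steps, and thus with a counter of absolute value at most $(3^L-3^{j-1})B$. The induction hypothesis therefore applies to all three copies. Moreover, the counter never exceeds $3^LB$ in absolute value, and $R_{j-1}$ has at most one step per position with a non-zero auxiliary weight. Hence $|\gamma|\le\Gamma$ for each of the three runs of $R_{j-1}$.

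First suppose that all three of these runs are honest, and let $x$ and $x'$ be the letters at the up and down step. By (a), the copies start at $b$, $b+x$ and $b+x-x'$. Their auxiliary weights contribute
$$\big(2b-4(b+x)+2(b+x-x')\big)Y_{j-1}=-2(x+x')Y_{j-1}$$
to the score. The score is therefore $3KF_{j-1}+g(x)+g(x')$, where
$$g(x)=(\lambda-2Y_{j-1})x-B^{L-j}x(x+1).$$
We have
$$g(x)-g(x-1)=2\big(Y_L-Y_{j-1}-xB^{L-j}\big)+1.$$
Since $y_jB^{L-j}\le Y_L-Y_{j-1}\le(y_j+1)B^{L-j}-1$, this difference is at least $1$ for $x\le y_j$ and at most $-1$ for $x>y_j$. So $y_j$ maximises $g$, with a margin of at least 1.

Put $F_j=3KF_{j-1}+2g(y_j)$. The run with $x=x'=y_j$ has this score, returns to $b$, and has $\gamma=bY_{j-1}+B^{L-j}by_j=bY_j$. This proves (a), and it proves (b) for the runs considered so far.

Now suppose that the run is dishonest in some copy. Its score is then at most
$$3KF_{j-1}-K+8\Gamma+2\lambda B\;\le\;3KF_{j-1}-K+12\Gamma\;=\;3KF_{j-1}-1.$$
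This is at most $F_j-1$, because $g(y_j)\ge g(0)=0$. □

Let $\alpha^*(y)$ and $\beta^*(y)$ be the weights of the honest run from $0$. The counter values of this run are linear in $y$, so $\alpha^*$ and $\beta^*$ are integer polynomials of degree at most two. By distributing their monomials, we can write
$$\alpha^*(y)=\sum_{i,j=1}^L\alpha^*_{ij}(y_i,y_j),\qquad\beta^*(y)=\sum_{i,j=1}^L\beta^*_{ij}(y_i,y_j).\tag{2}$$
This will allow us to cancel these weights while looking at only two digits at a time.

### 3.3 SETH hardness

Fix an integer $\ell\ge1$, and let $\varphi$ be a CNF formula with $J\ge1$ clauses. After adding a constant number of unused variables, we have $n_\varphi=(c+1)\ell h$ for an integer $h\ge1$. Put
$$B=2^h,\qquad N=B^\ell,\qquad L=c\ell,\qquad\text{so that }2^{n_\varphi}=N^{c+1}.$$

We split the first $Lh$ variables into $L$ groups of size $h$, and identify the assignments to group $j$ with the digits $y_j\in[B]$. We identify the assignments to the remaining $\ell h$ variables with the numbers $u\in[N]$. Each constrained player *holds* $\ell$ of the $L$ positions. A *level* $a\in[N]$ of this player specifies, through its base $B$ expansion, a digit for each of her positions.

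We now describe a demand graph. Its edges carry a pair $(\alpha,\beta)$ and possibly a *bonus* for one player. Both are zero unless stated otherwise. With a large integer $H$ to be fixed below, let $\tau(a)=2\ell LHa$. A round has three phases.

**Announcement phase.** This phase starts at $v_0$, which carries the demand $(1,0)$. It is a series of $L^2$ gadgets, one for each pair $(i,j)$ of positions. Let $p$ hold $i$ and let $q$ hold $j$, where $p=q$ is possible. The gadget has six layers,
$$\text{entry}\;\to\;a\in[N]\;\to\;x\in[B]\;\to\;x'\in[B]\;\to\;a'\in[N]\;\to\;\text{end}.$$

- The *level vertices* $a$ and $a'$ carry the demands $(p,\tau(a))$ and $(q,\tau(a'))$.
- The entry has an edge to every $a$, with bonus $Ha$ for $p$. Every $a'$ has an edge to the end, with bonus $Ha'$ for $q$.
- There is an edge $a\to x$ if $a$ specifies the digit $x$ for position $i$, and an edge $x'\to a'$ if $a'$ specifies the digit $x'$ for position $j$.
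- All edges $x\to x'$ are present, with $(\alpha,\beta)=-J\cdot\big(\alpha^*_{ij}(x,x'),\beta^*_{ij}(x,x')\big)$.

Every round visits exactly $2\ell L$ level vertices of each constrained player.

**Choice phase.** The end of the last gadget has $N$ outgoing edges, one for each $u\in[N]$. Each leads to a separate instance of the next phase.

**Verification phase.** The instance for $u$ is a series of $J$ gadgets, one for each clause. Each gadget simulates the reader from Lemma 3, together with a flag that records whether the clause has been satisfied.

The vertices of the gadget are the triples $(s,b,f)$ with $0\le s\le T$, $|b|\le sB$ and $f\in\{0,1\}$. Its entry is $(0,0,1)$ if $u$ satisfies the clause, and $(0,0,0)$ otherwise. For each $x\in[B]$, there is an edge
$$(s-1,b,f)\to(s,b+\eta_sx,f')\qquad\text{with}\qquad(\alpha,\beta)=\big(\alpha_s(x),\beta_s(b,x)\big).$$
Here $f'=1$ if $x$, read as an assignment to group $j_s$, satisfies the clause, and $f'=f$ otherwise. Each vertex $(T,b,1)$ has an edge to the entry of the next gadget, or to $v_0$ after the last clause. The vertices $(T,b,0)$ are dead ends.

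Every path across the gadget is a run of the reader from $0$, with the same weights. As every position occurs in the reader, the honest run for $y$ crosses the gadget if, and only if, $(y,u)$ satisfies the clause.

**Rewards.** All rounds have length $\Lambda=5L^2+1+J(T+1)$. We choose
$$H=1+\Lambda\big(2B^L\max_e|\alpha(e)|+\max_e|\beta(e)|\big).$$
Let $w_p(e)$ be the bonus of $p$ on $e$, plus $\alpha(e)$ if $p=1$, plus $\beta(e)$ if $p=d$. The rewards are $r_p=\Lambda w_p$, so that $\bar r_p(\omega)$ is the sum of $w_p$ over the round $\omega$. As the floor, we take the least reward or $-1$, whichever is smaller.

**Lemma 4.** *There is an admissible path with $r_d\ge0$ if, and only if, $\varphi$ is satisfiable.*

*Proof.* Let $(y,u)$ satisfy $\varphi$, and let $t_p$ be the level of $p\in C$ that agrees with $y$. Consider the round that uses only the levels $t_p$, chooses $u$, and follows the honest run in every clause gadget. By (2), its announcement phase has the weights $-J(\alpha^*(y),\beta^*(y))$, and its verification phase has the opposite weights. Only the bonuses remain. Repeating this round pays $\tau(t_p)$ to every $p\in C$, which meets all demands on it. The dictator receives $0$ in the political case and $\tau(t_d)\ge0$ in the Nash case.

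Now let $\varphi$ be unsatisfiable, and suppose that $\pi$ is admissible with $r_d(\pi)\ge0$. For $p\in C$, let $t_p$ be the highest level of $p$ on $\pi$. In the political case, put $t_d=0$. Then
$$r_p(\pi)\ge\tau(t_p)\qquad\text{for all }p\in P.\tag{3}$$
The levels $t_p$ with $p\in C$ specify a vector $y\in[B]^L$. Put $\mu_1=\lambda(y)$, and $\mu_p=1$ for $p\neq1$. Every round $\omega$ of $\pi$ satisfies
$$\sum_p\mu_p\big(\bar r_p(\omega)-\tau(t_p)\big)=\lambda(y)\alpha(\omega)+\beta(\omega)-H\sum_{(p,a)}\mu_p(t_p-a).\tag{4}$$
Here $\alpha(\omega)$ and $\beta(\omega)$ are the total weights of $\omega$. The last sum ranges over the level vertices on $\omega$, each with its player $p$ and level $a$, and all its terms are non-negative integers.

We claim that (4) is at most $-1$. If some level vertex on $\omega$ has $a<t_p$, this follows from the choice of $H$. Otherwise the last sum vanishes, and the announcement phase contributes exactly $-JF$, where $F=\lambda(y)\alpha^*(y)+\beta^*(y)$. By Lemma 3, each of the $J$ clause gadgets contributes at most $F$. Let $u$ be the choice made in $\omega$. Some clause is violated by $(y,u)$. Its gadget is crossed by a dishonest run and contributes at most $F-1$. This proves the claim.

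By (1), we obtain $\sum_p\mu_pr_p(\pi)\le\sum_p\mu_p\tau(t_p)-1$, which contradicts (3). □

**Theorem 1.** *Assume SETH, and fix $k\ge2$ and $\varepsilon>0$. For MMPGs with $k$ players, the threshold problem cannot be decided in time $O(m^{k-\varepsilon})$ for political equilibria, nor in time $O(m^{k+1-\varepsilon})$ for Nash equilibria. This holds even if the zero-sum solutions are supplied, $m=O(n)$, and $W\le m^{O(1)}$, where the last constant depends on $k$ and $\varepsilon$.*

*Proof.* Both running times are $O(m^{c+1-\varepsilon})$. We may assume $\varepsilon\le1$, and we choose $\ell\ge4(c+1)/\varepsilon$.

As $L$ and $T$ are constants, the announcement phase has $O(N+B^2)$ edges, and each of the $NJ$ clause gadgets has $O(B^2)$ edges. The game from Section 3.1 thus has $m=O(JN^{1+2/\ell})$ edges. The guards ensure $m=O(n)$, and the rewards are bounded by $(JB)^{O(1)}\le m^{O(1)}$. The game and its zero-sum solutions can be constructed in time $N^{1+2/\ell}(n_\varphi J)^{O(1)}$.

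By Lemmas 2 and 4, the threshold problem with $\theta=0$ decides the satisfiability of $\varphi$. Up to a factor $(n_\varphi J)^{O(1)}$, the total time would be
$$N^{(1+2/\ell)(c+1-\varepsilon)}\le N^{c+1-\varepsilon/2}=2^{(1-\varepsilon/(2c+2))\,n_\varphi},$$
which contradicts SETH. □

### 3.4 Small rewards and zero-sum games

The NP-hardness result of [10] needs only the rewards $0$ and $1$. For this class, we replace the large demands by fractions with small denominators.

Let $c\ge2$, and pad $\varphi$ so that $n_\varphi=(2c+1)h$. Put $Q=2^h$ and $N=Q^2$, and index the clauses by $j\in[J]$. Each constrained player holds a block of $2h$ variables, whose assignments are her levels $a\in[N]$. The assignments to the remaining $h$ variables are the numbers $u\in[Q]$.

**Demands.** The interval $(0,1]$ contains $\Omega(s^2)$ reduced fractions with denominator at most $s$. Dividing such fractions by $2c$, we find
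$$0<f_0<\dots<f_{N-1}\le\frac1{2c}$$
with denominators at most $Q'$, for an integer $Q'=O(Q)$ with $Q'\ge4$. Put
$$D=Q'^2,\qquad\Lambda=cJ(D+2)+2,\qquad s_a=\lceil f_a\Lambda\rceil,\qquad s_{a,j}=\Big\lfloor\frac{s_a+j}{J}\Big\rfloor.$$
We have $s_a\le J(D+2)/2+2\le JD$. Further, $f_{a+1}-f_a\ge1/D$ implies $s_{a+1}\ge s_a+cJ$. Therefore
$$\sum_{j\in[J]}s_{a,j}=s_a,\qquad0\le s_{a,j}\le D,\qquad s_{a+1,j}\ge s_{a,j}+c.\tag{5}$$

**Ladders.** The *ladder* for player $p$ and clause $j$ consists of two paths $x_0\to\dots\to x_D$ and $x'_0\to\dots\to x'_D$. The edges of the second path pay 1 to $p$. For each level $a$, a *rung* of two edges leads from $x_{D-s_{a,j}}$ to $x'_{D-s_{a,j}}$, and its middle vertex carries the demand $(p,f_a)$. A path from the entry $x_0$ to the end $x'_D$ uses exactly one rung $a$, has length $D+2$, and pays $s_{a,j}$ to $p$.

**Rounds.** The gadget for $u$ and $j$ has $c$ parallel branches with a common entry and a common end, one branch for each $q\in C$. Each branch is a series of $c$ ladders for $j$, one for each constrained player. Unless $u$ satisfies clause $j$, the ladder of $q$ in branch $q$ keeps only the rungs whose levels satisfy clause $j$.

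The vertex $v_0$ carries the demand $(1,f_0)$. For every $u$, it has an edge to the series of the $J$ gadgets for $u$, and a final edge leads back to $v_0$. All rounds have length $\Lambda$. In the political case, every edge pays 1 to the dictator. All rewards not mentioned are $0$, and the floor is $0$.

**Theorem 2.** *Assume SETH, and fix $\varepsilon>0$ and $k$. Let $c=k-1$ for political and $c=k$ for Nash equilibria, and suppose that $c\ge2$. For MMPGs with $k$ players and rewards in $\{0,1\}$, the threshold problem cannot be decided in time $O(m^{(2c+1)/3-\varepsilon})$, even if the zero-sum solutions are supplied. With $k$ further players who own no vertex, the same holds for games whose rewards lie in $\{-1,1\}$ and sum to zero on every edge.*

*Proof.* We show that $\varphi$ is satisfiable if, and only if, there is an admissible path with $r_d\ge f_0$.

If the levels $(t_p)_{p\in C}$ and $u$ satisfy $\varphi$, then every gadget for $u$ has a branch in which all rungs $t_p$ are present. By (5), repeating the resulting round pays $s_{t_p}/\Lambda\ge f_{t_p}\ge f_0$ to each $p\in C$. This path is admissible, and it has $r_d\ge f_0$ in both the political and the Nash case.

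Now let $\varphi$ be unsatisfiable. Let $\pi$ be any infinite path from $v_0$, and let $t_p$ be the highest level of $p$ on $\pi$. In each round, some clause is violated by $(t_p)_{p\in C}$ and the chosen $u$. Whichever branch $q$ is taken in its gadget, the rung $t_q$ is missing from the ladder of $q$, so a lower rung is used. By (5), the total reward of the constrained players in the round is at most
$$\sum_{p\in C}s_{t_p}-c<\Lambda\sum_{p\in C}f_{t_p}.$$
By (1), some $p\in C$ has $r_p(\pi)<f_{t_p}$. Thus $\pi$ is not admissible.

The game from Lemma 2 has $O(QJ)$ ladders of size $O(Q^2)$ and $O(Q^2)$ sink cycles of length $O(Q)$. Hence $m=O(JQ^3)$. Up to a factor $(n_\varphi J)^{O(1)}$, the construction takes time $Q^3$, and the assumed algorithm takes time $Q^{2c+1-3\varepsilon}$. As $2^{n_\varphi}=Q^{2c+1}$ and $2c+1\ge5$, this contradicts SETH.

For the last claim, replace every reward $r$ by $2r-1$ and the threshold by $2f_0-1$. Then add, for each player, a player without vertices who has the opposite rewards. Neither step changes the equilibria. □

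### 3.5 A matching algorithm

We start by bounding the number of thresholds that have to be tried for each player.

**Lemma 5.** *For each player $p$, the function $\mathsf{val}_p$ takes at most $\nu=\min\{n,\,4W^{1/3}n^{2/3}\}$ different values.*

*Proof.* Fix positional strategies for both sides that are optimal from all vertices. They leave one outgoing edge at each vertex. The cycles of the remaining graph are disjoint, and every value is the mean of one of them.

For real $s>0$, at most $n/s$ of these cycles are longer than $s$. The others have at most $\sum_{1\le b\le s}(2Wb+1)\le3Ws^2$ different means. Choosing $s=(n/W)^{1/3}$ gives the second bound, and the first is trivial. □

A *threshold vector* $t$ selects, for each $p\in C$, a number $t_p\in\{\mathsf{val}_p(v)\mid v\in V_p\}\cup\{-W\}$. To obtain the graph $G_t$, delete all $v\in V_p$ with $p\in C$ and $\mathsf{val}_p(v)>t_p$, and keep the part that is still reachable from $v_0$. If $v_0$ is deleted, $G_t$ is empty.

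For a strongly connected component $S$ of $G_t$ that contains a cycle, let $X_S\subseteq\mathbb R^P$ be the convex hull of the mean reward vectors of its simple cycles. We consider the program
$$\text{maximise }x_d\quad\text{subject to}\quad x\in X_S\ \text{ and }\ x_p\ge t_p\text{ for all }p\in C.\tag{6}$$
It is the projection of the linear program of [10] to the $k$ payoff coordinates. The next lemma restates the reduction of [10] in these terms.

**Lemma 6.** *The optimal payoff of the dictator is the largest value of (6) over all $t$ and $S$. Every feasible point of (6) is the payoff vector of an equilibrium.*

*Proof.* Let $\pi$ be the outcome of an equilibrium. Let $t_p$ be the largest value $\mathsf{val}_p(v)$ with $v\in V_p$ on $\pi$, or $-W$ if there is no such vertex. Then $\pi$ lies in $G_t$, and $r_p(\pi)\ge t_p$ by Lemma 1. The play eventually stays in one component $S$. Every finite path in $S$ decomposes into simple cycles and fewer than $n$ further edges. The mean reward vectors of the prefixes of $\pi$ therefore have an accumulation point $x\in X_S$. It satisfies $x_p\ge r_p(\pi)$ for all $p$, so it is feasible and $x_d\ge r_d(\pi)$.

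Conversely, let $x$ be feasible, and write it as a convex combination of the means of cycles $Z_j$ in $S$, with coefficients $\xi_j$. Move to $S$ within $G_t$. In phase $i=1,2,\dots$, visit the cycles in turn within $S$, and traverse $Z_j$ exactly $\lfloor i\xi_j/|Z_j|\rfloor$ times. Phase $i$ has length $i+O(1)$ and total reward $ix+O(1)$, with constants independent of $i$. The mean rewards thus converge to $x$. The play stays in $G_t$, so it is an equilibrium outcome by Lemma 1. □

The program (6) has only $k$ variables, and we can solve it without writing down its constraints. We use two known results.

- *Minimum-cost flow* [1, Theorem 1.1]. On a graph with $m$ edges, integral demands and capacities bounded by $U\ge2$, and integral costs bounded by $U'\ge2$ in absolute value, an exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log U'$.
- *Separation and optimisation* [9, Lemma 6.2.4 and Theorem 6.4.9]. Consider rational polytopes with a known bound on the encoding length of each vertex, or of each inequality in a defining system. Exact separation and exact linear optimisation reduce to each other deterministically. The time is polynomial in the dimension, this bound and the length of the query.

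**Lemma 7.** *If $S$ has $m_S$ edges, then (6) can be solved in time $m_S^{1+o(1)}(k\log(2nW))^{O(1)}$. If it is feasible, we also obtain an optimal point as a convex combination of the means of at most $k+1$ simple cycles.*

*Proof.* Maximising a rational linear function over $X_S$ amounts to finding a simple cycle of maximal mean for an integer combination $w$ of the rewards. A cycle with mean above a rational $q$ exists if, and only if, the minimum-cost circulation with unit capacities and costs $q-w(e)$ has negative cost. In that case, decomposing the circulation yields such a cycle. Different means of simple cycles differ by at least $1/n^2$. Bisection on $q$ therefore finds an optimal cycle with $O(\log(n(2+\max|w|)))$ flow computations.

The vertices of $X_S$ have encoding length $O(k\log(2nW))$. The optimisation oracle thus gives a separation oracle for $X_S$. By also testing the inequalities $x_p\ge t_p$, we obtain a separation oracle for the feasible region of (6), and hence we can optimise over it. In total, we make $(k\log(2nW))^{O(1)}$ calls to the cycle oracle, and the same bound holds for the bit length of their weights.

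Let $X'\subseteq X_S$ be the convex hull of the means of the cycles returned during this computation, together with one arbitrary simple cycle of $S$. The polytope $X'$ obeys the same encoding bound, and every oracle answer is also correct for $X'$. The computation is therefore also a correct computation for $X'$, so its output lies in $X'$. A basic solution of an explicit linear program over the recorded cycles gives the required combination. □

**Theorem 3.** *Given the zero-sum solutions of an MMPG, an optimal political or Nash equilibrium can be computed deterministically in time*
$$(\nu+1)^c\cdot m^{1+o(1)}\cdot(k\log(2nW))^{O(1)},\qquad\text{where }\nu=\min\{n,\,4W^{1/3}n^{2/3}\}.$$

*Proof.* By Lemma 5, there are at most $(\nu+1)^c$ threshold vectors. For each of them, we compute $G_t$ and its components with $O(m)$ operations. The components are disjoint, so Lemma 7 solves all their programs in total time $m^{1+o(1)}(k\log(2nW))^{O(1)}$. By Lemma 6, the best solution is optimal.

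We output $t$, $S$, the cycles with their coefficients, and the punishing strategies from the zero-sum solutions. They describe the profile constructed in the proofs of Lemmas 6 and 1. □

For fixed $k$, this is $n^cm^{1+o(1)}$ for polynomially bounded rewards and $n^{2c/3}m^{1+o(1)}$ for rewards of constant size. As $n\le m$, Theorems 1 and 3 together give:

**Corollary 1.** *Assume SETH and fix $k\ge2$. For polynomially bounded rewards, and with the zero-sum solutions supplied, the optimal exponent of $m$ is $k$ for political equilibria and $k+1$ for Nash equilibria.* □

Here the optimal exponent is the infimum of the numbers $\chi$ such that time $O(m^\chi)$ can be achieved for every polynomial bound on the rewards.

### 3.6 Solving the two-player games

It remains to account for the zero-sum solutions. Comin and Rizzi [6] compute values and optimal positional strategies with $O(n^2mW)$ operations. For rewards of constant size and $c\ge3$, this is absorbed by the bound of Theorem 3.

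For arbitrary integer rewards, a recent preprint of Comin [5, Theorem 1], which refines an algorithm of OpenAI, computes all values and optimal positional strategies for both sides deterministically. It uses $O(m+n^{181})$ arithmetic operations on numbers of polynomial length. For polynomially bounded rewards, the time is thus $O(m^{k_0})$ for an absolute constant $k_0\ge2$. Only the second part of the following corollary relies on this preprint.

**Corollary 2.** *Fix $k$, and suppose that the zero-sum solutions are not supplied.*

1. *For rewards of constant size and $c\ge3$, an optimal equilibrium can be computed in time $n^{2c/3}m^{1+o(1)}$.*
2. *For polynomially bounded rewards and $k\ge k_0$, optimal political and Nash equilibria can be computed in time $m^{k+o(1)}$ and $m^{k+1+o(1)}$, respectively. Under SETH, both exponents are optimal.* □

## 4 Discussion

Under SETH, and apart from solving the zero-sum games, the worst-case cost of an optimal equilibrium has a simple form. There is one factor $m$ for each player who has to be kept from deviating, and one more for the game itself. Gupta and Schewe showed that a dictator can earn more by exempting herself from the equilibrium condition. Corollary 1 shows that she also saves a factor $m$ in computing her choice.

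Two questions remain open. For rewards $0$ and $1$ and $c\ge2$, our bounds place the exponent between $(2c+1)/3$ and $(2c+3)/3$, but do not determine it. Further, our hard games are sparse, so the bound $n^cm^{1+o(1)}$ might still be improved for dense games.
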